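# Short proofs that time-stamps reveal a hidden clique

Claude

*Autonomous unpublished manuscript*

## Abstract

Loewenthal (2014) showed that a clique whose members join one at a time can be found from the times at which edges appear, provided the remaining edges appear at random times. We give simpler algorithms and proofs for her results.

In a random graph with a hidden clique of size $k\ge n^\alpha$, where $\alpha>0$ is fixed, we keep only the early edges. With high probability, the clique is then exactly the common closed neighborhood of a constant number of sampled nodes. Three union bounds give her polynomial-time algorithm with $O(n^{2-c\alpha})$ edge queries, for every fixed $0<c<1$. A fourth lowers the number of queries to $O(n^{2-2c\alpha})$.

In an arbitrary graph with a clique of size $k=\Omega(\log n)$, a single union bound gives recovery with high probability in time $n^{O(\log_k n)}$. This is the bound she proves, and it is polynomial when $k=n^{\Omega(1)}$. We also give short proofs of her two theorems on snapshots.

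## 1 Introduction

### 1.1 Motivation - why time-stamps help

The history of a network can expose a community that is hard to see in the final graph. The thesis of Loewenthal [Loe14] makes this precise, with a clique playing the role of the community. Its most involved argument shows that a hidden clique of any polynomial size can be found after reading a vanishing fraction of the time-stamps.

That argument first determines the exact steps at which several sampled nodes joined the clique. We show that these steps need not be determined. A node that joins early is adjacent to the *whole* clique at a time when the rest of the graph is still very sparse, and this is enough.

### 1.2 The Hidden Clique problem and earlier work

The Hidden Clique problem [Jer92, Kuc95] asks for a clique of size $k$ planted in $G(n,\frac12)$. Kučera [Kuc95] observed that degrees identify it when $k\ge C\sqrt{n\log n}$ for a large constant $C$. Alon, Krivelevich and Sudakov [AKS98] reached $k=\Omega(\sqrt n)$. No polynomial-time algorithm is known for $k=o(\sqrt n)$.

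We use several familiar ideas. Guessing a few clique nodes and passing to their common neighborhood appears in [AKS98]. Feige and Grinberg [FG20, Theorem 1.2] show that enumeration finds a maximum clique when the random background is polynomially sparse. Rácz and Schiffer [RS20] query all pairs in a sample and then complete the clique found there, in a model with adjacency queries and unbounded running time.

The closest work is [Loe14], which contains the only earlier proofs we know for the temporal models. We take from it the models and the plan of enumerating small subsets of a random sample. Other borrowed ideas are credited where they are used. The only result we use without proof is Hoeffding's inequality, and only in Section 4.1.

### 1.3 The model - a clique with time-stamps

A graph $G=(V,E)$ on $n$ nodes is built in $k$ steps and contains a clique $K=\{w_1,\dots,w_k\}$. At step $t$, the node $w_t$ is joined to every node of $K$ that is not yet its neighbor. The *stamp* $\tau(u,v)\in[k]$ is the step at which the edge $uv$ appears, and $\tau(u,v)=0$ for a non-edge. There are two models for the noise.

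- **Worst case.** The graph $G$ is arbitrary. We have $\tau(w_i,w_j)=\min\{i,j\}$, and all other edges receive independent uniform stamps from $[k]$.
- **Hidden clique.** At each step, every pair that is not yet an edge, including pairs inside $K$, becomes one independently with probability $p=1-2^{-1/k}$.

An algorithm receives $G$ and $k$. An *edge query* reveals one value $\tau(u,v)$. A *snapshot* is the set $E_t$ of edges with stamp $t$.

We fix the sequence $w_1,\dots,w_k$ arbitrarily, so the results also hold when it is random. Nodes of $V\setminus K$ are called *outsiders*. Throughout, $n$ is sufficiently large in terms of the fixed constants.

### 1.4 Results

The main results are Theorems 1.1 and 1.2, one for each model. They carry the same numbers in [Loe14].

#### 1.4.1 The worst case model

**Theorem 1.1.** *In the worst case model with $k=\Omega(\log n)$, there is an algorithm that runs in time $n^{O(m)}$, where $m=\lceil\log_k n\rceil$, and outputs $K$ with probability at least $1-\frac1n$.*

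This is the theorem stated and proved in [Loe14, Section 2.3], where the time bound is $n^{O(m)}(3m)!$. The introduction of [Loe14] calls the algorithm polynomial, but that bound, like ours, is polynomial only for $k=n^{\Omega(1)}$. We do not prove polynomial time for smaller $k$; see Remark 2.1.

The original proof shows that the correct seed extends to $K$, that no other $k$-set has the stamp pattern of $K$, and that wrong seeds are rejected. Our algorithm neither extends nor verifies anything, and its analysis is one union bound.

#### 1.4.2 The hidden clique model

**Theorem 1.2.** *Fix $\alpha,c\in(0,1)$. In the hidden clique model with $k\ge n^\alpha$, there is a randomized polynomial-time algorithm that makes $O(n^{2-c\alpha})$ edge queries and outputs $K$ with probability at least $1-\frac1n$.*

The original proof builds a statistical test for joining times. It classifies tuples into four basic types and their mixtures, compares the resulting expectations, and separates them by Chernoff bounds. Two expansion stages follow, each with an argument to handle the reuse of stamps. Our proof needs no such test, no expansion stage and no concentration inequality.

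The degree of our polynomial running time depends on $c$ as well as $\alpha$. Corollary 3.2 removes the dependence on $c$, and also improves the query bound.

For completeness we treat snapshots as well. The next two statements imply Theorems 1.4 and 1.5 of [Loe14]. Those assume, respectively, that $k=\Omega(n^{1/3}\ln n)$ and that $|I|\ge a\ln n$ with $a$ exponential in $1/\alpha$.

**Theorem 1.3.** *Fix $\beta\in(0,1)$. In the hidden clique model with $k^3\ge 2500(1-\beta)^{-2}\,n\ln n$, given $G$ and $E_t$ for any $1\le t\le\beta k$, one can find $K$ in polynomial time with probability at least $1-\frac1n$.*

**Theorem 1.4.** *Fix $\alpha\in(0,1)$. In the hidden clique model with $k\ge n^\alpha$, given $G$, any fixed set $I\subseteq[k]$ with $|I|\ge12\ln n$, and $(E_t)_{t\in I}$, one can find $K$ in time $n^{O(1/\alpha)}$ with probability at least $1-\frac1n$.*

We do not revisit the conditional lower bound in [Loe14, Theorem 1.3].

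## 2 Worst-case graphs with random stamps

### 2.1 Chains

Let $m=\lceil\log_k n\rceil$ and $r=12m+1$. Since $k=\Omega(\log n)$, we have $r=O(\log n/\log\log n)$, so $r\le k$. A *chain* is a sequence $(v_1,\dots,v_r)$ of distinct nodes such that
$$\tau(v_a,v_b)=a\qquad\text{for all }a<b.$$

This is the "correct structure" of [Loe14, Section 2.2], imposed on $r$ nodes instead of $k$. The observation below that all but two clique nodes are forced also comes from there. Our point is that the short pattern already certifies membership in $K$.

### 2.2 Finding the clique

**Algorithm Chains**

1. Check every sequence of $r$ distinct nodes.
2. Return the set of all nodes that occur in a chain.

*Proof of Theorem 1.1.* The running time is $O(r^2n^r)=n^{O(m)}$. For each $i\ge r$, the sequence $(w_1,\dots,w_{r-1},w_i)$ is a chain, so the output contains $K$. It remains to show that, with high probability, no chain contains an outsider.

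Suppose that positions $a<b<b'$ of a chain hold nodes of $K$. The edges $v_av_b$ and $v_av_{b'}$ both have stamp $a$. Inside $K$, every edge with stamp $a$ contains $w_a$, so $v_a=w_a$. Thus all clique nodes of a chain, except the last two, are determined by their positions.

It follows that at most $k^2(rn)^j$ sequences with exactly $j\ge1$ outsiders can be chains: choose the position and identity of each outsider, and then at most two clique nodes.

In any such sequence, at least $j(r-1)/2=6mj$ pairs contain an outsider. These pairs have the required stamps independently, each with probability at most $1/k$. The sequence is therefore a chain with probability at most $k^{-6mj}\le n^{-6j}$. Hence
$$\Pr[\text{some chain contains an outsider}]\le\sum_{j\ge1}k^2(rn)^jn^{-6j}\le n^2\sum_{j\ge1}n^{-4j}\le\frac1n.\qquad\blacksquare$$

**Remark 2.1.** Polynomial time for $k=\Theta(\log n)$ would solve a planted clique problem that has no stamps. Let $H$ be a random $k$-partite graph with equal parts $V_1,\dots,V_k$, edge probability $1/k$, and a planted clique with $w_i\in V_i$.

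Stamp the complete graph as follows. A pair between $V_i$ and $V_j$, where $i<j$, gets stamp $i$ if it is an edge of $H$, and a uniform stamp from $[k]\setminus\{i\}$ otherwise. Pairs inside a part get uniform stamps. The result is exactly an instance of the worst case model. We know of no polynomial-time algorithm that finds the clique of $H$ in this range.

## 3 Hidden clique with edge queries

### 3.1 The model

The process can be described one pair at a time. Give each pair $e$ an independent geometric variable $X_e\in\{1,2,\dots\}$ with parameter $p$. If $e=w_iw_j$, its stamp is $\min\{i,j,X_e\}$. Otherwise its stamp is $X_e$ when $X_e\le k$, and $0$ when $X_e>k$.

Thus different pairs have independent stamps. Since $(1-p)^k=\frac12$ and $p\le(\ln2)/k\le1/k$, the following facts hold.

- **(F1)** For $i\ne j$ we always have $1\le\tau(w_i,w_j)\le i$. If $i<j$, then $\tau(w_i,w_j)=i$ with probability at least $\frac12$.
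- **(F2)** A pair containing an outsider is an edge with probability $\frac12$. It has any given stamp $t\in[k]$ with probability at most $1/k$.

### 3.2 A preliminary observation

The following standard fact lets an algorithm recognize $K$ in a list of candidates.

**Lemma 3.1.** *If $k\ge10\log_2n+1$, then with probability at least $1-n^{-2}$, the only $k$-clique of $G$ is $K$.*

*Proof of Lemma 3.1.* At most $n^{2j}$ sets of size $k$ have exactly $j\ge1$ outsiders. In each, at least $j(k-1)/2$ pairs contain an outsider, so the set is a clique with probability at most $2^{-j(k-1)/2}\le n^{-5j}$. Finally, $\sum_{j\ge1}n^{-3j}\le n^{-2}$. $\blacksquare$

### 3.3 Upper bound

Set
$$\varepsilon=\frac{(1-c)\alpha}{2},\qquad T=\lfloor kn^{-\varepsilon}\rfloor,\qquad m=\lceil3/\varepsilon\rceil,\qquad s=\lceil n^{1-c\alpha}\rceil .$$
Let $N(v)=\{v\}\cup\{u:1\le\tau(u,v)\le T\}$ be the closed neighborhood of $v$ after step $T$.

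**Algorithm Early**

1. Draw $s$ nodes independently and uniformly, and let $S$ be the set of nodes drawn.
2. Query every pair that has an endpoint in $S$.
3. For each $A\subseteq S$ of size $m$, if $\bigcap_{v\in A}N(v)$ is a $k$-clique of $G$, return it.

Here and below, an algorithm that returns nothing fails.

*Proof of Theorem 1.2.* The algorithm makes at most $sn=O(n^{2-c\alpha})$ queries. It runs in time $n^{m+O(1)}$, and $m$ is a constant.

Fix $m$ disjoint blocks of size $\lfloor T/m\rfloor$ in $\{w_1,\dots,w_T\}$. Since $sT/n=\Omega(n^\varepsilon)$, the probability that $S$ misses some block is at most
$$m\left(1-\frac{\lfloor T/m\rfloor}{n}\right)^s\le m\,e^{-\Omega(n^\varepsilon)}\le n^{-2}.$$

Condition on a sample that meets every block, and let $A$ consist of one sampled node from each. This choice does not involve the stamps. By (F1), $K\subseteq N(v)$ for every $v\in A$. By (F2) and independence, a given outsider belongs to all $m$ of these neighborhoods with probability at most $(T/k)^m\le n^{-3}$. So, except with probability $n^{-2}$,
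$$\bigcap_{v\in A}N(v)=K. \tag{1}$$

If (1) holds and $K$ is the only $k$-clique, the algorithm returns $K$. By Lemma 3.1, the total failure probability is at most $3n^{-2}\le\frac1n$. $\blacksquare$

### 3.4 Using fewer queries

Adding a completion step, as in [RS20], gives a stronger bound. For $B\subseteq V$, let $\Gamma(B)$ be the set of nodes that are equal or adjacent in $G$ to every node of $B$. Computing it needs no queries. Note that $B\subseteq K$ implies $K\subseteq\Gamma(B)$.

**Corollary 3.2.** *Theorem 1.2 holds with $O(n^{2-2c\alpha})$ nonadaptive queries and running time $n^{O(1/((1-c)\alpha))}$.*

In particular, taking $c=\frac12$ gives $O(n^{2-\alpha})$ queries in time $n^{O(1/\alpha)}$. This one algorithm satisfies Theorem 1.2 for every value of its constant.

*Proof of Corollary 3.2.* Query only the $O(s^2)$ pairs inside $S$. In step 3, use the candidate $\Gamma\big(S\cap\bigcap_{v\in A}N(v)\big)$.

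In the analysis, use $\ell=\lceil3\log_2n\rceil\ge m$ blocks of size $\lfloor T/\ell\rfloor$. The sample meets all of them except with probability $\ell e^{-\Omega(n^\varepsilon/\ell)}\le n^{-2}$. Fix such a sample and choose $A$ from the first $m$ blocks. As before, (1) fails with probability at most $n^{-2}$, and when it holds the candidate is $\Gamma(S\cap K)$.

The set $S\cap K$ is fixed and has at least $\ell$ nodes. By (F2), $\Gamma(S\cap K)\ne K$ with probability at most $n2^{-\ell}\le n^{-2}$. With Lemma 3.1, the failure probability is at most $4n^{-2}\le\frac1n$. $\blacksquare$

## 4 Hidden clique with snapshots

### 4.1 One snapshot

The proof in [Loe14] calls an algorithm for the classical Hidden Clique problem on the neighborhood of $w_t$ in $E_t$, and then expands the answer. We use the same neighborhood, but one degree comparison in the style of [Kuc95] replaces both steps.

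Hoeffding's inequality [Hoe63] states that if $Z$ is a sum of at most $M$ independent indicators and $x>0$, then each of $\Pr[Z\ge\mathbb EZ+x]$ and $\Pr[Z\le\mathbb EZ-x]$ is at most $e^{-2x^2/M}$.

**Algorithm Degrees.** For each $u\in V$:

1. Let $U$ be the set of neighbors of $u$ in $E_t$.
2. For $v\in V$, let $f(v)$ be the number of non-neighbors of $v$ in $G$ that lie in $U\setminus\{v\}$.
3. Take $k$ nodes with the smallest values of $f$. If they form a clique, return them.

*Proof of Theorem 1.3.* The running time is polynomial. Consider $u=w_t$, and write $M=|U|$ and $\ell=|U\cap K|$.

By (F1), the $k-t$ nodes $w_j$ with $j>t$ lie in $U$ independently, each with probability at least $\frac12$. By Hoeffding's inequality, $\ell\ge(1-\beta)k/4$ except with probability $e^{-(1-\beta)k/8}$.

By (F2), $\mathbb E\,2^{M-\ell}\le(1+1/k)^n\le2^{2n/k}$. Markov's inequality gives $M-\ell\le2n/k+k$, and hence $M\le2(k+n/k)$, except with probability $2^{-k}$. When both bounds hold,
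$$\frac{\ell^2}{M}\ge\frac{(1-\beta)^2}{64}\min\left\{k,\frac{k^3}{n}\right\}\ge39\ln n .$$

Condition on the stamps at $w_t$, and suppose they satisfy these bounds. This fixes $U$ and leaves all other pairs unaffected. We have $f(w_t)=0$. For any other $v\in K$, the value $f(v)$ has distribution $\mathrm{Bin}(M-\ell,\frac12)$. For an outsider, it has distribution $\mathrm{Bin}(M,\frac12)$ or $\mathrm{Bin}(M-1,\frac12)$.

The threshold $M/2-\ell/4$ separates the means of clique nodes from those of outsiders, with margin at least $\ell/4-1/2\ge\ell/5$. So each node falls strictly on its own side except with probability $e^{-2\ell^2/(25M)}\le n^{-3}$. If all nodes do, step 3 selects $K$. With Lemma 3.1, the failure probability is at most $2n^{-2}+e^{-\Omega(k)}\le\frac1n$. $\blacksquare$

### 4.2 Many snapshots

As in the procedure Expand of [Loe14], we accept nodes that match a fraction of a guessed seed. The random partition of the graph used there is not needed. Let $d=\lceil4/\alpha\rceil$, and let $t_1<\dots<t_{2d}$ be the smallest elements of $I$.

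**Algorithm Matches.** For each sequence $(v_1,\dots,v_{2d})$ of distinct nodes:

1. Let $U$ be the set of nodes $u$ such that $uv_i\in E_{t_i}$ for at least $d$ indices $i$.
2. If $\Gamma(U)$ is a $k$-clique, return it.

*Proof of Theorem 1.4.* The running time is $n^{2d+O(1)}=n^{O(1/\alpha)}$. Consider the sequence $v_i=w_{t_i}$. By (F2), an outsider lies in $U$ with probability at most $\binom{2d}{d}k^{-d}\le4^dn^{-4}\le n^{-3}$. So $U\subseteq K$, and hence $K\subseteq\Gamma(U)$, except with probability $n^{-2}$.

Now fix an outsider $x$. At least $|I|-2d\ge11\ln n$ indices $j\in[k]$ exceed $t_{2d}$. For each of them, (F1) gives
$$\Pr[w_j\in U]\ge\Pr\left[\mathrm{Bin}(2d,\tfrac12)\ge d\right]\ge\tfrac12.$$
The event "$w_j\in U$ and $w_j$ is not adjacent to $x$" therefore has probability at least $\frac14$. These events are independent, since they involve disjoint sets of pairs, and any one of them excludes $x$ from $\Gamma(U)$. Thus
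$$\Pr[x\in\Gamma(U)]\le(3/4)^{11\ln n}\le n^{-3}.$$

A union bound over $x$, together with Lemma 3.1, bounds the total failure probability by $3n^{-2}\le\frac1n$. $\blacksquare$
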